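# A Max-Flow Min-Cut Theorem for Interval Greedoids and its Equivalence to the Union Closure Property

Claude

*Autonomous unpublished manuscript*

## Abstract

Boyd unified the shortest path problem and the minimum weight basis problem for matroids by means of paths in a greedoid. Here these paths are packed subject to capacities on the elements and a polymatroidal demand. It is shown that an interval greedoid satisfies a max-flow min-cut theorem for all capacities and all demands if and only if it has the union closure property, and that integral data then admit integral optimal flows. For such greedoids, given oracles for feasibility and for the demand, a maximum flow is found by a strongly polynomial combinatorial algorithm. For integral data and positive weights, a minimum weight flow is found in polynomial time. The proofs rest on one switching axiom, which also covers Hoffman's abstract networks. On the two other classes of greedoids treated by Boyd, the integral maximum flow problem is NP-hard.

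## 0.1 Introduction

Shortest paths and minimum weight bases each stand at the beginning of a larger theory. Capacities lead from the first to network flows [Ford and Fulkerson 1956], and from the second to independent transversals, base packing, and matroid intersection [Rado 1942] [Edmonds 1965] [Edmonds 1970]. Boyd [1988] showed that the two starting points are instances of one problem on greedoids. He solved it greedily on three classes: antimatroids, interval greedoids with the intersection property, and local poset greedoids with the union closure property. The question taken up here is whether this unification survives the introduction of capacities, and on exactly which greedoids.

The answer turns on the union closure property, which enters Boyd's work as a technical hypothesis. Suppose an interval greedoid with rank function $\rho$ has this property, and let $c$ be a vector of nonnegative integers. Consider families of paths, with repetition allowed, in which no element $e$ is used more than $c(e)$ times and no set $A$ contains more than $\rho(A)$ members. We prove that the largest such family has size

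$$\min_{A\subseteq E}\ \{\rho(A)+c(E-A)\}.$$

The same holds when $\rho$ is replaced by a general demand, and in that form the theorem has a converse: it fails on every interval greedoid without the union closure property. Boyd's problem is the uncapacitated case of the weighted version.

The closest earlier work is that of Szeszlér [2021]. For Boyd's third class, now called local forest greedoids, he described by rank inequalities the vectors that dominate a convex combination of shadow vectors of bases. That is a fractional form of the theorem for the demand $\rho$. It does not give integral packings, general demands, or a converse. Boyd also lists a report of Schmidt [1985b] on a min-max theorem for greedoids, which we have not been able to consult.

A second line of work begins with Hoffman [1974], who derived the max-flow min-cut theorem from a switching axiom on ordered sets. Related models were given by Hoffman and Schwartz [1978] and Gröflin [1987], and algorithms by McCormick [1996], Martens and McCormick [2008], and Matuschke [2022]. Our axiom is Hoffman's with a polymatroid placed on the paths. Our method is primal-dual, as is that of Martens and McCormick. It uses the independent flow problem of Fujishige [1978] as a subroutine, so the classical theorems are contained in ours but are not proved anew.

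Sections 0.2 and 0.3 collect facts about greedoids. Section 0.4 defines flows and states the main theorems, and Section 0.5 proves necessity. Section 0.6 introduces the switching axiom and the greedy algorithm. Sufficiency and the algorithms occupy Sections 0.7 through 0.9. Section 0.10 gives a consequence and two limitations, and the last section closes with open questions.

## 0.2 Preliminary Definitions

General references are Korte, Lovász, and Schrader [1991] and Boyd [1988]. Throughout, $E$ is a set of $n\ge1$ elements, $A+x$ denotes $A\cup\{x\}$, and $c(A)=\sum_{e\in A}c(e)$.

**Definition:** A *greedoid* is a set system $(E,\mathcal F)$ with $\emptyset\in\mathcal F$ such that, whenever $X,Y\in\mathcal F$ and $|X|>|Y|$, some $x\in X-Y$ has $Y+x\in\mathcal F$.

Members of $\mathcal F$ are *feasible*. Every feasible set has a *feasible ordering*, one in which all prefixes are feasible. A *basis* of $A\subseteq E$ is a maximal feasible subset of $A$. All bases of $A$ have the same size $\rho(A)$. We write

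$$\sigma(A)=\{x:\rho(A+x)=\rho(A)\},\qquad \Gamma(A)=E-\sigma(A).$$

**Proposition 1:** In any greedoid,

(a) if $X$ is a basis of $A$ then $\Gamma(A)=\{x\notin X: X+x\in\mathcal F\}$;

(b) if $A\subseteq B\subseteq\sigma(A)$ then $\rho(B)=\rho(A)$ and $\sigma(B)=\sigma(A)$.

**Proof:** (a) If $x\notin X$ and $X+x\in\mathcal F$ then $\rho(A+x)>\rho(A)$. Conversely, if $\rho(A+x)>|X|$, augment $X$ from a basis of $A+x$. The added element is not in $A$, so it is $x$.

(b) By (a), a basis of $A$ is a basis of $B$. Now apply (a) to $B$. □

**Definition:** A feasible set is a *path* for $x$ if it contains $x$ and none of its proper feasible subsets does. The family of all paths is $\mathcal P$, and $\mathcal P(A)$ is the family of paths contained in $A$. A set is *supported* if it is a union of feasible sets.

Every feasible set containing $x$ contains a path for $x$, so the supported sets are the unions of paths. Every feasible ordering of a path for $x$ ends in $x$.

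**Definition:** A greedoid is an *interval greedoid* if, for feasible $X\subseteq Y\subseteq Z$ and $x\notin Z$, the feasibility of $X+x$ and $Z+x$ implies that of $Y+x$. It has the *union closure property* if $\sigma(X)\cap\sigma(Y)\subseteq\sigma(X\cup Y)$ for all feasible $X,Y$. Equivalently, $\Gamma(X\cup Y)\subseteq\Gamma(X)\cup\Gamma(Y)$.

Matroids and branching greedoids have both properties. The local intersection property, which Boyd also assumes for his third class, is not needed below.

## 0.3 Properties of Interval Greedoids

**Proposition 2:** In an interval greedoid,

(a) if $A\subseteq B\subseteq C$ then $\Gamma(A)\cap\Gamma(C)\subseteq\Gamma(B)$;

(b) if $S$ is supported, $S\subseteq\sigma(A)$, and $A\subseteq B$, then $S\subseteq\sigma(B)$;

(c) if $S$ is supported and $x\in\Gamma(S)$ then $\rho(S+x)=\rho(S)+1$;

(d) if the union closure property holds, then $\Gamma(S\cup T)\subseteq\Gamma(S)\cup\Gamma(T)$ for all supported $S,T$.

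**Proof:** (a) Choose nested bases of $A,B,C$ and use Proposition 1a.

(b) Otherwise some feasible ordering of a feasible subset of $S$ has a first element $x$ outside $\sigma(B)$. Let $Y$ be the set of elements preceding it. Then $x\in\Gamma(Y)$ and $x\in\Gamma(B)=\Gamma(B\cup Y)$. By (a), $x\in\Gamma(A\cup Y)=\Gamma(A)$, contrary to $S\subseteq\sigma(A)$.

(c) Let $X$ be a basis of $S$. Then $S\subseteq\sigma(X)$, so $S+x\subseteq\sigma(X+x)$ by (b). Proposition 1b gives $\rho(S+x)=|X|+1$.

(d) Let $X,Y$ be bases of $S,T$. By (b), $S\cup T\subseteq\sigma(X\cup Y)$. Hence $\Gamma(S\cup T)=\Gamma(X\cup Y)\subseteq\Gamma(X)\cup\Gamma(Y)=\Gamma(S)\cup\Gamma(T)$. □

For local poset greedoids the next fact is due to Schmidt [1985a].

**Proposition 3:** In an interval greedoid with the union closure property, let $x_1\ldots x_m$ be a feasible ordering of a path and let $Q_i=\{x_1,\ldots,x_i\}$. Then $x_j\notin\Gamma(Q_i)$ whenever $i<j-1$. In particular, a path has only one feasible ordering.

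**Proof:** By Proposition 2a it suffices to treat $i=j-2$. Suppose $j$ is the largest index with $x_j\in\Gamma(Q_{j-2})$, and put $Y_k=Q_k-\{x_{j-1}\}$ for $k\ge j$. Then $Y_j$ is feasible.

Suppose $Y_k$ is feasible and $k<m$. We have $x_{k+1}\in\Gamma(Q_k)=\Gamma(Q_{k-1}\cup Y_k)$, while $x_{k+1}\notin\Gamma(Q_{k-1})$ by the choice of $j$. The union closure property makes $Y_{k+1}$ feasible. Thus $Y_m$ is a proper feasible subset of the path containing $x_m$, a contradiction. □

## 0.4 Demands, Flows, and Cuts

A *polymatroid function* on a finite set is a nondecreasing submodular set function that vanishes on $\emptyset$. Given such a function $g$ on $\mathcal P$, a family $\Pi$ *spans* a path $P$ if $g(\Pi+P)=g(\Pi)$.

**Definition:** A *demand* is a polymatroid function $g$ on $\mathcal P$ such that $\Pi$ spans $P$ whenever $P\subseteq\sigma(\bigcup\Pi)$.

Sums and nonnegative multiples of demands are demands.

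**Proposition 4:** On an interval greedoid the following are demands.

(a) The *rank demand* $g(\Pi)=\rho(\bigcup\Pi)$.

(b) For $A\subseteq E$, the function $g_A(\Pi)$ that is $0$ if $\bigcup\Pi\subseteq\sigma(A)$ and $1$ otherwise.

**Proof:** (a) Let $S=\bigcup\Pi$, and let $x_1\ldots x_m$ be a feasible ordering of a path $P$, with prefixes $Q_i$. By Proposition 2c, $\rho(S\cup P)-\rho(S)$ is the number of $i$ with $x_i\in\Gamma(S\cup Q_{i-1})$. Since $x_i\in\Gamma(Q_{i-1})$, Proposition 2a shows that this number cannot increase when $S$ grows. So $g$ is submodular. The spanning condition is Proposition 1b.

(b) Clearly $g_A$ is a polymatroid function. If $\bigcup\Pi\subseteq\sigma(A)$ and $P\subseteq\sigma(\bigcup\Pi)$, then $P\subseteq\sigma(\sigma(A))=\sigma(A)$ by Propositions 2b and 1b. □

**Definition:** A vector $\varphi:\mathcal P\to\mathbf R_{\ge0}$ is *independent* if $\varphi(\Pi)\le g(\Pi)$ for all $\Pi\subseteq\mathcal P$. Its *value* is $\varphi(\mathcal P)$, and its *load* on $e$ is $L_\varphi(e)=\sum_{P\ni e}\varphi(P)$. Given capacities $c:E\to\mathbf R_{\ge0}$, a *flow* is an independent vector with $L_\varphi\le c$. The *cut value* of $A\subseteq E$ is $g(\mathcal P(A))+c(E-A)$.

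Every path lies in $A$ or meets $E-A$, so no flow has value greater than a cut value. For the rank demand, $g(\mathcal P(A))=\rho(A)$, and independence says that $\varphi(\mathcal P(A))\le\rho(A)$ for every $A$. This is the setting of the introduction.

For another example, take the branching greedoid of a rooted directed graph and a polymatroid function $h$ on the vertices other than the root. Applying $h$ to the set of vertices visited by $\Pi$ gives a demand. If $h$ takes a large constant value on sets containing a given sink and is zero otherwise, we obtain the problem of Ford and Fulkerson. If the graph has two layers and $h$ is a matroid rank function on the second, we obtain Rado's problem of independent transversals.

**Theorem 1:** For an interval greedoid the following are equivalent.

(a) It has the union closure property.

(b) For every demand and all capacities, the maximum value of a flow equals the minimum cut value.

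(c) For every integral demand and all integral capacities, some integral flow has value equal to the minimum cut value.

**Theorem 2:** Let an interval greedoid with the union closure property be given by a feasibility oracle, and a demand by a value oracle. Then a maximum flow and a minimum cut can be found by a strongly polynomial combinatorial algorithm. The flow is integral if the demand and capacities are.

For positive $\ell:E\to\mathbf R$, the *length* of $P$ is $\ell(P)$ and the *weight* of $\varphi$ is $\ell\cdot L_\varphi=\sum_P\varphi(P)\ell(P)$. Let $W_k(\ell)$ be the least weight of an independent vector of value $k$, with no regard to capacities.

**Theorem 3:** On an interval greedoid with the union closure property, let the demand and capacities be integral and let $w$ be a vector of positive integers. Let $k$ be a nonnegative integer not exceeding the maximum flow value. Then

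$$\min\{w\cdot L_\varphi:\varphi\text{ a flow of value }k\}=\max\{W_k(\ell)-c\cdot(\ell-w):\ell\ge w\},$$

and both sides are attained by integral vectors. With the oracles of Theorem 2, an optimal integral flow can be found in polynomial time.

For the rank demand, $W_k(\ell)$ is the optimum of Boyd's shortest path problem (Proposition 8). Theorem 3 then says that capacities can be replaced by integral tolls $\ell-w$. The proofs of the three theorems are completed in Section 0.9.

## 0.5 Necessary Conditions

**Proposition 5:** Suppose an interval greedoid lacks the union closure property. Then there are an integral demand and integral capacities for which every flow has value at most $3/2$ and every cut has value at least $2$.

**Proof:** Let $X,Y$ be feasible, with $z\in\Gamma(X\cup Y)$ and $z\notin\Gamma(X)\cup\Gamma(Y)$. Let $X_i$ and $Y_j$ be the prefixes of feasible orderings of $X$ and $Y$. By Proposition 2a, $z$ lies in no $\Gamma(X_i)$ and in no $\Gamma(Y_j)$. Choose $i,j$ with $z\in\Gamma(X_i\cup Y_j)$ and $i+j$ least. Then $i,j\ge1$. Let $a,b$ be the last elements of $X_i,Y_j$, and let $S=X_{i-1}\cup Y_{j-1}$.

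The set $\Gamma(S+a+b)$ contains $z$, while $\Gamma(S+a)$ and $\Gamma(S+b)$ do not. Proposition 1b therefore gives $b\in\Gamma(S+a)$ and $a\in\Gamma(S+b)$. Since $a\in\Gamma(X_{i-1})$ and $b\in\Gamma(Y_{j-1})$, Proposition 2a gives $a,b\in\Gamma(S)$. Let $A$ be a basis of $S$. By Proposition 2c, the sets $A+a$, $A+b$, $A+a+b$ are bases of $S+a$, $S+b$, $S+a+b$. Consequently

$$z\in\Gamma(A+a+b),\qquad z\notin\Gamma(A+a)\cup\Gamma(A+b).$$

Take $g=g_A+g_{A+a+b}$. Give capacity $1$ to $a$ and $b$, capacity $2$ to the elements of $A+z$, and capacity $0$ to the rest.

A flow uses only paths inside $A+a+b+z$, and it is zero on paths inside $A$. The paths avoiding $z$ carry a total $\mu\le1$, and each one in use contains $a$ or $b$. A path containing $z$ contains both $a$ and $b$. Indeed, if the elements preceding $z$ lay in $A+a$, Proposition 2a would give $z\in\Gamma(A+a)$, and likewise for $A+b$. If these paths carry a total $\nu$, then $\mu+2\nu\le2$. Hence $\mu+\nu\le3/2$.

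Now let $B\subseteq E$. If $B$ misses an element of $A+z$, or misses both $a$ and $b$, then $c(E-B)\ge2$. Otherwise $B$ contains a path for $a$ or for $b$, so $g_A(\mathcal P(B))=1$. Then either $B$ misses one of $a,b$, and $c(E-B)\ge1$, or it contains a path for $z$, and $g_{A+a+b}(\mathcal P(B))=1$. In every case the cut value is at least $2$. □

## 0.6 The Switching Property and the Greedy Algorithm

From now on paths are regarded as words. For $e\in P$, we write $P_{<e}$, $P_{\le e}$, and $P_{>e}$ for the evident parts of $P$.

**Definition:** A *switching system* $(E,\mathcal P,g)$ consists of a family $\mathcal P$ of nonempty words on $E$ without repeated letters, called paths, and a polymatroid function $g$ on $\mathcal P$, with the following property.

> If $P,Q\in\mathcal P$ and $e$ lies on both, then $Q$ is spanned by $\mathcal P(P_{\le e}\cup Q_{>e})\cup\mathcal P(Q_{<e})$.

Flows, cuts, and $W_k$ are defined as before. Hoffman's axiom says that $\mathcal P(P_{\le e}\cup Q_{>e})$ is nonempty. His networks therefore become switching systems when $g$ is a large constant on nonempty families.

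**Proposition 6:** The paths of an interval greedoid with the union closure property, together with any demand, form a switching system.

**Proof:** Let $B$ be the union of the paths contained in $P_{\le e}\cup Q_{>e}$. Let $C=Q_{<e}$, which is the union of the paths it contains. It suffices to show that $Q\subseteq\sigma(B\cup C)$.

Since $P_{\le e}$ is feasible, $e\in B$, so $Q_{\le e}\subseteq B\cup C$. Let $q\in Q_{>e}$. By Proposition 3, $q\notin\Gamma(C)$. If $q\in\Gamma(B)$, then a basis of $B$ together with $q$ is a feasible subset of $P_{\le e}\cup Q_{>e}$. This puts $q$ in $B$, which is impossible. By Proposition 2d, $q\in\sigma(B\cup C)$. □

**Definition:** Let $\ell$ be positive. A *greedy list* is a list of at most $n$ paths in order of nondecreasing length such that, for every $t$, its members of length at most $t$ span all paths of length at most $t$.

On a greedoid such a list is produced by Boyd's greedy algorithm, written here in the manner of Dijkstra [1959].

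**Definition:** *The Greedy Algorithm.* Let $X_0=P_0=\emptyset$. For $i=1,2,\ldots$, as long as $\Gamma(X_{i-1})\ne\emptyset$:

1. Choose $j<i$ and $z\in\Gamma(X_{i-1})\cap\Gamma(P_j)$ minimizing $\ell(P_j)+\ell(z)$.
2. Let $P_i=P_j+z$ and $X_i=X_{i-1}+z$.

**Proposition 7:** On an interval greedoid with the union closure property, each $P_i$ is a shortest path not contained in $\sigma(X_{i-1})$. The list $P_1,P_2,\ldots$ is a greedy list for every demand, and it is found with $O(n^2)$ feasibility queries.

**Proof:** Assume the first assertion for smaller indices. Then $X_{i-1}=P_1\cup\cdots\cup P_{i-1}$ is feasible, and the lengths so far are nondecreasing by Proposition 2b.

Let $R$ be a shortest path not contained in $\sigma(X_{i-1})$, and let $z$ be its first element outside that set. Since $R_{\le z}$ contains a path for $z$, the element $z$ is last in $R$. Put $t=\ell(R_{<z})$, and let $m\le i-1$ be the largest index with $\ell(P_m)\le t$. Every path of length at most $t$ lies in $\sigma(X_m)$. This follows from the choice of $P_{m+1}$ if $m<i-1$, and from the choice of $R$ otherwise. Hence $R_{<z}\subseteq\sigma(X_m)$.

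Now $z\in\Gamma(R_{<z})$ and $z\in\Gamma(X_{i-1})=\Gamma(X_{i-1}\cup R_{<z})$. By Proposition 2a, $z\in\Gamma(X_m\cup R_{<z})=\Gamma(X_m)$. By Proposition 2d, $z\in\Gamma(P_j)$ for some $j\le m$. So step 1 has a candidate of length at most $\ell(R)$.

The chosen set $P_i$ is feasible and contains a path not lying in $\sigma(X_{i-1})$. Since $\ell$ is positive and $\ell(P_i)\le\ell(R)$, the set $P_i$ is that path and has length $\ell(R)$. This proves the first assertion. The second follows from it and from the definition of a demand. The only queries are those that compute the sets $\Gamma(X_i)$ and $\Gamma(P_i)$. □

Boyd's problem is to minimize $\sum_{y\in Y}v(y,Y)$ over feasible sets $Y$ of size $k$, where $v(y,Y)$ is the least length of a path for $y$ in $Y$.

**Proposition 8:** On an interval greedoid with the union closure property and with the rank demand, the optimum of Boyd's problem is $W_k(\ell)$ for $k=0,\ldots,\rho(E)$.

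**Proof:** Each $P_i$ raises the rank by one. The greedy theorem for polymatroids [Edmonds 1970] gives $W_k(\ell)=\sum_{i\le k}\ell(P_i)\ge\sum_{y\in X_k}v(y,X_k)$.

Conversely, given $Y$, choose a shortest path in $Y$ for each $y\in Y$. In an interval greedoid, a union of feasible subsets of a feasible set is feasible [Boyd 1988, Proposition 1]. So any $j$ of the chosen paths have a union of rank at least $j$. They therefore form an independent vector of value $k$ and weight $\sum_{y\in Y} v(y,Y)$. □

The greedoid plays no further part in the proofs, which establish the following.

**Theorem 4:** In any switching system:

(a) The maximum flow value equals the minimum cut value. If $g$ and $c$ are integral, the maximum is attained by an integral flow.

(b) Given a value oracle for $g$ and a routine that produces greedy lists, such a flow and cut can be found in strongly polynomial time. The algorithm uses $O(n^4)$ greedy lists and $O(n^4)$ independent flow computations on acyclic graphs with $O(n)$ nodes.

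(c) For integral $g$ and $c$, with $w$ and $k$ as in Theorem 3, the formula of that theorem holds and both sides are attained by integral vectors. With the oracles of (b), an optimal integral flow can be found in polynomial time.

## 0.7 Tight Paths

Fix a switching system and a positive vector $\ell$, and let $K=g(\mathcal P)$. A *base* is an independent vector of value $K$. It is *$\ell$-minimum* if it has least weight among bases. Write $\mathcal P_{<t}$ and $\mathcal P_{\le t}$ for the paths of length less than $t$ and at most $t$. On the paths of length exactly $t$, define

$$g_t(\Pi)=g(\Pi\cup\mathcal P_{<t})-g(\mathcal P_{<t}).$$

**Definition:** A path $P$ is *tight* if it is not spanned by $\mathcal P_{<\ell(P)}$.

We use the following standard form of the greedy theorem [Edmonds 1970] [Fujishige 2005]. A base $\varphi$ is $\ell$-minimum if and only if

$$\varphi(\mathcal P_{\le t})=g(\mathcal P_{\le t})\quad\text{for all }t. \tag{1}$$

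Equivalently, a vector is an $\ell$-minimum base if and only if, for each $t$, its restriction to the paths of length $t$ is a base of $g_t$. Three consequences are needed.

1. All $\ell$-minimum bases put the same total on the paths of any given length, and they use only tight paths.
2. The paths of length less than $t$ used by an $\ell$-minimum base span $\mathcal P_{<t}$. Hence $g_t$ can be evaluated once such a base is known.
3. Assigning to the members of a greedy list their successive increments of $g$ gives an $\ell$-minimum base.

**Proposition 9:** Let $P$ and $Q$ be tight paths through $e$, and let $t=\ell(Q)$.

(a) $\ell(P_{\le e})=\ell(Q_{\le e})$. This common value is denoted $d(e)$.

(b) The word $R=P_{\le e}Q_{>e}$ is a tight path of length $t$, and $\mathcal P_{<t}+R$ spans $Q$.

(c) If $P$ and $Q$ both end in $e$, then each is spanned by the other together with $\mathcal P_{<t}$.

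**Proof:** (a) If $\ell(P_{\le e})<\ell(Q_{\le e})$, then all the paths that span $Q$ in the switching property are shorter than $Q$. So $Q$ is not tight. The opposite inequality is symmetric.

(b) The function $d$ increases strictly along tight paths. Hence $P_{\le e}$ and $Q_{>e}$ are disjoint, and their union has length $t$. Since $Q$ is tight and $\mathcal P(Q_{<e})\subseteq\mathcal P_{<t}$, the switching property shows that some path in this union is not spanned by $\mathcal P_{<t}$. Any such path has length at least $t$. It therefore uses every element of the union, is tight, and is ordered by $d$. So it is $R$. All other paths in the union are spanned by $\mathcal P_{<t}$, and the switching property gives the last assertion.

(c) In this case $R=P$. Apply (b) and symmetry. □

Thus tight paths behave like the paths of an ordinary network.

**Definition:** Let $\mathcal T$ be a family of tight paths that includes the support of an $\ell$-minimum base. The directed graph $D(\mathcal T)$ has the following parts.

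- A source $s$.
- An *element arc* $e^-\to e^+$ for each element $e$ of a member of $\mathcal T$.
- A *connecting arc* $s\to e^-$ if $e$ begins a member, and a connecting arc $e^+\to f^-$ if $f$ immediately follows $e$ in a member.
- A set $T$ of *terminals*, consisting of the nodes $z^+$ for which $z$ ends a member $Q_z$.

A *route* is a directed path from $s$ to a terminal, identified with its sequence of elements. For $Z\subseteq T$ let

$$h(Z)=\sum_t g_t(\{Q_z: z^+\in Z,\ d(z)=t\}).$$

The graph is acyclic, and $h$ is a polymatroid function with $h(T)=K$. An *independent flow* in $D(\mathcal T)$ is a nonnegative flow from $s$ that is conserved at all other nodes, except that the terminals absorb amounts $b$ forming a base of $h$.

**Proposition 10:** Every route is a tight path. A nonnegative vector $\varphi$ supported on routes is an $\ell$-minimum base if and only if sending $\varphi(R)$ along each route $R$ gives an independent flow. The flow on the arc of $e$ is then $L_\varphi(e)$.

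**Proof:** We show by induction that every directed path from $s$ to a node $e^+$ spells a prefix of a tight path. This is clear for one element. Suppose it spells $P_{\le e}$ and is continued by a connecting arc arising from $Q\in\mathcal T$. Then the continued path spells a prefix of $P_{\le e}Q_{>e}$, which is tight by Proposition 9b. If $e^+$ is a terminal, the choice $Q=Q_e$ shows that $P_{\le e}$ is itself a tight path.

By Proposition 9c, if $\Pi$ is a family of routes of length $t$, then $g_t(\Pi)$ is the value of $h$ on their terminals. Also, the routes of length $t$ have full rank in $g_t$, because $\mathcal T$ includes the support of an $\ell$-minimum base. So $\varphi$ restricts to a base of $g_t$ exactly when the amounts absorbed at the terminals with $d=t$ form a base of the corresponding summand of $h$. □

For independent flows in an explicit graph we quote the maximum submodular flow theorem and its algorithms [Frank 1984] [Fujishige 2005, Chapter III]. Submodular functions are minimized as in Schrijver [2000].

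**Proposition 11:** Let lower and upper bounds be given on the arcs, and suppose an independent flow satisfies them. For any arc $a$, a strongly polynomial combinatorial algorithm finds such a flow that minimizes the flow on $a$. It is integral if $h$ and the finite bounds are. Unless $a$ is at its lower bound, the algorithm also finds a node set $U$ such that

1. $a$ leaves $U$, and every other arc leaving $U$ is at its upper bound;
2. every arc entering $U$ is at its lower bound;
3. $b(U\cap T)=h(U\cap T)$.

A flow in $D(\mathcal T)$ decomposes into $O(n^2)$ routes, with integral amounts if the flow is integral.

## 0.8 Raising a Weight

The network $D(\mathcal T)$ shows nothing of the paths that are not tight. The danger is that one of them overtakes the current solution partway through a change of lengths. The next result shows that, for the changes we shall make, this cannot happen strictly between two integers.

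**Proposition 12:** Let $\ell$ be a positive integral vector, and let $u\in\{0,\pm1\}^E$ be such that $\ell+u$ is positive. Suppose $\varphi$ is both $\ell$-minimum and $(\ell+\eta u)$-minimum for some $0<\eta<1$. Suppose also that

1. every element with $u(e)\ne0$ has positive load in $\varphi$;
2. for some fixed $\varepsilon\in\{1,-1\}$, the sum of $u$ over every prefix of every path used by $\varphi$ is $0$ or $\varepsilon$.

Then $\varphi$ is $(\ell+u)$-minimum.

**Proof:** The values $\theta\in[0,1]$ for which $\varphi$ is $(\ell+\theta u)$-minimum form an interval $[0,\theta^*]$ with $\theta^*>0$. Suppose $\theta^*<1$, and put $\ell^*=\ell+\theta^*u$. The polytope of bases has finitely many vertices, so there is an $\ell^*$-minimum base $\psi$ with $u\cdot L_\psi<u\cdot L_\varphi$.

Let $R$ be a path used by $\psi$. We claim that $u$ sums to $0$ or $\varepsilon$ over every prefix of $R$. Suppose this holds for $R_{<e}$ and that $u(e)\ne0$. Choose a path $P$ through $e$ used by $\varphi$. Both paths are tight for $\ell^*$, so $\ell^*(R_{<e})=\ell^*(P_{<e})$ by Proposition 9a. Since $\ell$ is integral,

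$$\theta^*\,\big(u(R_{<e})-u(P_{<e})\big)$$

is an integer. The second factor is $0$ or $\pm1$, and $0<\theta^*<1$, so that factor is $0$. Hence $u(R_{\le e})=u(P_{\le e})$, and the claim follows by induction.

It follows that a path used by $\varphi$ or by $\psi$ has $u$-sum $0$ if its $\ell^*$-length is an integer, and $u$-sum $\varepsilon$ otherwise. The two bases put the same total on each length. Thus $u\cdot L_\psi=u\cdot L_\varphi$, a contradiction. □

For the rest of this section assume that all capacities are positive. An element is *saturated* if its load equals its capacity.

**Definition:** A *certificate* for a positive integral vector $w$ is a pair $(\varphi,\ell)$ such that $\ell\ge w$ is integral, $\varphi$ is an $\ell$-minimum base with $L_\varphi\le c$, and every $e$ with $\ell(e)>w(e)$ is saturated.

For any $\ell\ge w$ and any base $\psi$ with $L_\psi\le c$,

$$w\cdot L_\psi=\ell\cdot L_\psi-(\ell-w)\cdot L_\psi\ \ge\ W_K(\ell)-c\cdot(\ell-w). \tag{2}$$

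A certificate gives equality, so its base has least $w$-weight subject to the capacities. Let $\chi_A$ denote the incidence vector of $A$.

**Proposition 13:** Let $a\in E$. A certificate for $w$ can be turned into a certificate for $w+\chi_{\{a\}}$ with $O(n^2)$ greedy lists and $O(n^2)$ applications of Proposition 11. If $g$, $c$, and the given base are integral, so is the new base.

**Proof:** Let $(\varphi,\ell)$ be the certificate, and let $Y=\{e:\ell(e)>w(e)\}$. If $a\in Y$, nothing need be changed. If $a$ has no load, then $(\varphi,\ell+\chi_{\{a\}})$ serves. Otherwise, let $\mathcal T$ be the support of $\varphi$ and repeat the following round.

In $D(\mathcal T)$, give the arc of $e$ the upper bound $c(e)$. Give it the lower bound $c(e)$ if $e\in Y$, and $0$ otherwise. Connecting arcs have bounds $0$ and $\infty$. The base $\varphi$ satisfies these bounds. Minimize the flow on the arc of $a$, and decompose the result into a base $\varphi^*$. By Proposition 10, $(\varphi^*,\ell)$ is again a certificate for $w$. If $a$ has no load in $\varphi^*$, finish as above.

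Otherwise, let $U$ be the set given by Proposition 11, and define

$$u(e)=\begin{cases}1&\text{if the arc of }e\text{ leaves }U,\\-1&\text{if the arc of }e\text{ enters }U\text{ and }e\in Y,\\0&\text{otherwise.}\end{cases}$$

Then $u(a)=1$, and every other element with $u\ne0$ is saturated. All these elements have positive load.

For a node $p$, put $\pi(p)=\chi_U(s)-\chi_U(p)$. No connecting arc leaves $U$. The arcs entering $U$, other than those of elements of $Y$, carry no flow. So the sum of $u$ along a route from $s$ as far as $p$ is at least $\pi(p)$, with equality on the routes used by $\varphi^*$. In particular, $\varphi^*$ satisfies conditions 1 and 2 of Proposition 12, with $\varepsilon=1$ if $s\in U$ and $\varepsilon=-1$ otherwise. Moreover, if $\psi$ is any $\ell$-minimum base supported on routes, with absorbed amounts $b_\psi$, then

$$u\cdot L_\psi\ \ge\ K\chi_U(s)-b_\psi(U\cap T)\ \ge\ K\chi_U(s)-h(U\cap T)\ =\ u\cdot L_{\varphi^*}. \tag{3}$$

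Let $\eta=1/(2|E|+1)$, and compute an $(\ell+\eta u)$-minimum base $\psi$ from a greedy list. Since $\ell$ is integral, the perturbation preserves all strict inequalities between lengths of paths. By (1), $\psi$ is also $\ell$-minimum.

If some path used by $\psi$ is not a route, add the support of $\psi$ to $\mathcal T$ and begin a new round. This adds an arc or a terminal to $D(\mathcal T)$, so it happens $O(n^2)$ times.

If all paths used by $\psi$ are routes, then (3) shows that $\varphi^*$ is $(\ell+\eta u)$-minimum. Put $\ell'=\ell+u$ and $w'=w+\chi_{\{a\}}$. Then $\ell'\ge w'$, since $u(a)=1$ and $u$ is negative only on $Y$. By Proposition 12, $\varphi^*$ is $\ell'$-minimum. If $\ell'(e)>w'(e)$, then either $e\in Y$, or $e\ne a$ and $u(e)=1$. In both cases $e$ is saturated. Thus $(\varphi^*,\ell')$ is a certificate for $w'$. □

Where only existence is at issue, any minimum base may replace the one obtained from a greedy list.

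## 0.9 Maximum Flows and Minimum Weight Flows

Two preparations are needed.

First, delete the elements of capacity zero and the paths that use them. The switching property is preserved. Greedy lists for the smaller system are obtained by giving the deleted elements very large lengths and dropping the paths that use them. In a cut, the deleted elements are left out of $A$ at no cost. In the formula of Theorem 3, they are given very large integral lengths, again at no cost. So we may assume $c>0$.

Second, add a new element $o$ of capacity $K+1$ and a new path consisting of $o$ alone. Let $g(\Pi)=K$ for every family $\Pi$ containing the new path. The result is a switching system, whose greedy lists are obtained by inserting the new path in its place. Its bases are the independent vectors of the original system, completed to value $K$ on $o$. The element $o$ is never saturated, so $\ell(o)=w(o)$ in every certificate.

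When all weights are $1$, the vector that puts $K$ on $o$ forms a certificate with $\ell=w$. By Proposition 13, **every positive integral weight vector on $E+o$ has a certificate**, and its base can be taken integral when $g$ and $c$ are integral.

**Proof of Theorem 4, (a) and (b):** Keep $w=1$ on $E$, and raise $w(o)$ one unit at a time to $\lambda=(n+1)^2$. This takes $O(n^2)$ applications of Proposition 13, and all lengths remain of size $O(n^2)$. Let $(\varphi,\ell)$ be the final certificate. Deleting $o$ from $\varphi$ leaves a flow, and we exhibit a cut of the same value.

If $o$ has no load, the flow has value $K$, which is the cut value of $E$. So suppose $o$ has positive load. The new path spans all others, so every path used by $\varphi$ has length at most $\lambda$.

Let $E_0\subseteq E$ be the set of elements with positive load. The numbers $d(e)$, for $e\in E_0$, divide $[0,\lambda]$ into at most $n+1$ intervals. One of them, $(\alpha,\beta)$, has $\beta-\alpha>n$. Each $e\in E_0$ occupies the interval $(d(e)-\ell(e),\,d(e)]$, whose ends are division points or ends of $[0,\lambda]$. This interval therefore contains $(\alpha,\beta)$ or is disjoint from it. Let $C$ be the set of those $e\in E_0$ whose intervals contain $(\alpha,\beta)$.

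Each $e\in C$ has $\ell(e)>1=w(e)$, and so is saturated. A path used by $\varphi$ either has length at most $\alpha$ and avoids $C+o$, or has length at least $\beta$ and meets $C+o$ exactly once. The value of the flow is thus

$$\varphi(\mathcal P(E-C))+c(C). \tag{4}$$

Let $u=\chi_{C+o}$. We claim that $\varphi$ is $(\ell+\theta u)$-minimum for all $\theta\ge0$. If not, let $\theta^*$ be the last value for which it is, and put $\ell^*=\ell+\theta^*u$. As in Proposition 12, some $\ell^*$-minimum base $\psi$ has $u\cdot L_\psi<u\cdot L_\varphi$. Now $u\cdot L_\varphi$ is the total that $\varphi$ puts on paths of $\ell^*$-length at least $\beta+\theta^*$, and $\psi$ puts the same total there. So $\psi$ uses a path $R$ that avoids $C+o$ and has $\ell^*(R)\ge\beta+\theta^*$.

The path $R$ is tight for $\ell^*$, and the intervals occupied by its elements cover $(0,\ell^*(R)]$. By Proposition 9a, an element of $E_0-C$ occupies the same interval on $R$ as it does on a path used by $\varphi$. That interval is disjoint from $(\alpha,\beta+\theta^*)$. Hence $(\alpha,\beta+\theta^*)$ is covered by the intervals of elements of $E-E_0$. These elements are unsaturated, so each has length $1$, and there are at most $n$ of them. This contradicts $\beta-\alpha>n$ and proves the claim.

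For large $\theta$, the paths in $E-C$ are shorter than all others. By (1), $\varphi(\mathcal P(E-C))=g(\mathcal P(E-C))$. So (4) is the cut value of $E-C$. The operation count follows from Proposition 13. □

**Proof of Theorem 4, (c):** Replace $g$ by $\min\{g,k\}$ before adding $o$. This preserves the switching property and the greedy lists, and it makes $K=k$. Inequality (2) gives $\min\ge\max$.

Give $o$ a large integral weight and take a certificate $(\varphi,\ell)$ with $\varphi$ integral. The bases that respect the capacities form a polytope, and some of them avoid $o$. So if $w(o)$ is large enough, every optimal one avoids $o$. In particular $\varphi$ is a flow of value $k$, and it gives equality in (2) with the integral vector $\ell$.

For the algorithm, omit $o$ and consider the linear program

$$\max\{\,t-c\cdot(\ell-w):\ \ell\ge w,\ \ t\le\ell\cdot L_\psi\ \text{ for all integral bases }\psi\,\}.$$

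It is bounded, by (2), and greedy lists solve its separation problem. In polynomial time the ellipsoid method finds an optimal $\ell$, together with an optimal dual solution supported on polynomially many of the inequalities returned by the oracle [Grötschel, Lovász, and Schrijver 1988, Section 6.5].

The dual solution is a convex combination $\varphi$ of bases with $L_\varphi\le c$. By complementary slackness, $\varphi$ is $\ell$-minimum and saturates every $e$ with $\ell(e)>w(e)$. Let $\mathcal T$ be its support, and put on $D(\mathcal T)$ the integral bounds used in Proposition 13. Since $\varphi$ satisfies these bounds, Proposition 11 finds an integral independent flow that does. By Proposition 10, this flow decomposes into an integral $\ell$-minimum base, and that base gives equality in (2). □

**Proof of Theorems 1, 2, and 3:** Propositions 6 and 7 allow Theorem 4 to be applied to any demand on an interval greedoid with the union closure property. This proves Theorems 2 and 3, and shows that (a) implies (b) and (c) in Theorem 1. By Proposition 5, each of (b) and (c) implies (a). □

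## 0.10 Packing, Union, and Intersection

Call an integral independent vector of value $\rho(E)$ for the rank demand a *path basis*.

**Theorem 5:** On an interval greedoid with the union closure property, let $c$ be integral and let $k$ be a positive integer. There are $k$ path bases whose loads sum to at most $c$ if and only if

$$c(U)\ge k\,\big(\rho(E)-\rho(E-U)\big)\quad\text{for all }U\subseteq E.$$

**Proof:** Apply Theorem 1 to $k$ times the rank demand. The inequalities say that every cut has value at least $k\rho(E)$, so they hold exactly when an integral flow of that value exists. By the integer decomposition property of polymatroids [Baum and Trotter 1981], such a flow is a sum of $k$ path bases. Conversely, a sum of $k$ path bases within the capacities is such a flow. □

For a matroid the paths are single elements, and this is the base packing theorem of Edmonds [1965]. For $k=1$ the inequalities are those of Szeszlér [2021]. Theorem 5 shows that each of their integral solutions dominates the load of a single path basis.

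Boyd's other two classes behave quite differently, even for the rank demand. The ideals of a partially ordered set form a greedoid that is closed under both union and intersection, so it belongs to both classes.

**Proposition 14:** For the rank demand on the greedoid of ideals of a partially ordered set, finding a maximum integral flow is NP-hard.

**Proof:** Take an instance of exact cover by triples on $3m$ points [Garey and Johnson 1979]. Place each triple above its three points. The paths are the single points, and the triples taken together with their points. Give capacity $2$ to points and $1$ to triples.

Suppose an integral flow puts $p$ units on paths of the first kind and $q$ on paths of the second. Independence allows at most one unit on each single point, so $p\le3m$. The capacities give $p+3q\le6m$. Thus $p+q\ge4m$ forces $p=3m$ and $q=m$, and the triples used form an exact cover.

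Conversely, the single points and the triples of an exact cover give $4m$ distinct paths within the capacities. They are independent, since any $j$ of them have a feasible union with at least $j$ elements. □

One might suspect that a greedoid with the union closure property can simply be converted into a network once and for all. The next result shows an obstacle: even the elements that lie on paths cannot be identified efficiently.

**Proposition 15:** For $n=4m-1$, deciding whether a given element lies on a path of an interval greedoid with the union closure property requires $2^m$ feasibility queries, in the worst case, for a deterministic algorithm.

**Proof:** Take a root followed by $m$ layers of two vertices each, with all arcs from the root to the first layer and from each layer to the next. Let $\mathcal H$ be any family of directed paths from the root to the last layer. Let $E$ consist of the arcs and one further element $z$. The feasible sets are the arborescences at the root with at most $m+1$ arcs, and the sets $H+z$ with $H\in\mathcal H$.

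Augmentation from an arborescence is as usual. To augment a smaller feasible set $X$ from $H+z$, add the first arc of $H$ that enters a vertex missed by $X$. If there is no such arc, then $X=H$ and $z$ may be added. So this is a greedoid. Unions of feasible subsets of a feasible set are feasible, so it is an interval greedoid.

Let $X,Y$ be feasible. If $\rho(X\cup Y)=m+1$, then $\Gamma(X\cup Y)$ is empty. Otherwise $X$ and $Y$ are arborescences. An arc in $\Gamma(X\cup Y)$ then leaves the vertex set of $X$ or that of $Y$, and so lies in $\Gamma(X)\cup\Gamma(Y)$. If $z\in\Gamma(X\cup Y)$, then $X\cup Y$ is some $H\in\mathcal H$, and whichever of $X,Y$ reaches the last layer equals $H$. Thus the union closure property holds.

The element $z$ lies on a path exactly when $\mathcal H\ne\emptyset$. For each of the $2^m$ choices of $H$, the greedoids with $\mathcal H=\emptyset$ and $\mathcal H=\{H\}$ differ only on the set $H+z$. □

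The algorithm of Theorem 2 avoids this obstacle by using only the tight paths that the greedy algorithm reveals.

## 0.11 Conclusions

Among interval greedoids, the union closure property is exactly the condition for the max-flow min-cut theorem with general demands. Where it holds, the greedy algorithm plays the part that Dijkstra's algorithm plays in network flow theory. Boyd suspected that the success of the greedy algorithm can always be traced to the union or the intersection property. Nothing here settles that for uncapacitated problems. Propositions 5 and 14 do show that neither property, nor the two together, is enough once capacities are present.

Two questions remain. The minimum weight algorithm given here uses the ellipsoid method, and repeated use of Proposition 13 is only pseudopolynomial. It would be interesting to have a strongly polynomial combinatorial algorithm. Also, the converse in Theorem 1 uses a demand other than the rank. The greedoids that satisfy the theorem for the rank demand alone have not been characterized here.
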